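# Fair Agents Can Form Fair Learners: Sharp Rates for Fairness Composition across Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system makes one binary decision, parity of its agents protects the system under every joint law only if the coordinator is nearly a lottery over single agents. We show that this restriction disappears when the system decides many tasks and disparity is averaged over them. Every class of VC dimension $d$ can be learned from $m$ randomly chosen agents by a group-blind coordinator that is consistent with the class and amplifies disparity by at most $O(1/\log(m/d))$. The guarantee holds for all joint action laws and any number of tasks. The rate is optimal: in the worst case, error and gap $\rho\ge2^{-d}$ require $d\,e^{\Theta(1/\rho)}$ agents. Exact fairness can require a number of agents doubly exponential in $d$, even for 51% accuracy. Consequently, an almost perfectly fair coordinator with many outputs can be as far as possible from every lottery. The construction averages regularized fits across scales, using a norm that nearly contracts under clipping. It gives every VC class a learner that is almost affine in its training labels.

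## 1 Introduction

Auditing the components of a decision system is useful if their fairness survives coordination. Anonymous (2026) determined when it does for one binary decision. Under exact local parity, the worst-case system gap is twice the uniform distance from the coordinator to the affine functions. A monotone coordinator with gap $\rho$ is therefore within $\rho/(1+\rho)$ of a lottery that consults one agent or returns a constant. This suggests that a robustly fair system cannot combine evidence.

Many systems, however, combine a few assessments to answer many questions. Suppose that each of $m$ agents assesses an applicant for one job, and the coordinator must decide on all other jobs. If the applicant has one of $2^d$ qualification profiles, then $O(d)$ random assessments give 99% accuracy. The usual rule selects the best-fitting profile. It can turn exact local parity into a gap close to one, since for the two constant profiles it is majority vote. A lottery preserves parity, but we show that it may need $e^{\Omega(2^d)}$ agents to be useful.

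We ask whether a coordinator can generalize like a learning algorithm while preserving parity like a lottery. It can, and we determine the cost. Our contributions are the following.

- **Fair learning of every VC class.** One coordinator agrees with any prescribed consistent learner and adds only $O(1/\log(m/d))$ to the agents' root-mean-square disparity, for all pairs of joint laws (Theorem 1). A variant controls the gap on all but a very small fraction of tasks (Theorem 3).
- **Sharp limits.** No design of agents and coordinator improves this rate in the worst case (Theorem 2). The optimal committee size is $d\,e^{\Theta(1/\rho)}$ (Corollary 1).
- **Separation from lotteries.** Exact fairness can require doubly exponentially many agents (Proposition 1). Approximation by lotteries fails maximally for large output sets (Corollary 2).

## 2 Related Work

**Fairness under composition.** Dwork & Ilvento (2019) showed that fair components need not form a fair system. Our starting point is Anonymous (2026), whose uncertainty set we adopt. Their Appendix L.5 expresses the worst-case total-variation gap of a categorical coordinator as a maximum over output events. It does not say whether approximation by a lottery survives; Corollary 2 shows that it does not. Singer et al. (2026) bound the disparity of majority vote in an annotator model and repair it using group labels. Our fairness guarantee uses neither a model of the votes nor group labels.

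**Almost linear maps.** Kalton & Peck (1979) constructed almost linear maps on Hilbert space that are far from all linear maps. Jawerth, Rochberg & Weiss (1986) obtained related maps by summing near-optimal decompositions across scales. Lemma 3 is a Hilbert-space form of their idea, with a direct proof. A coordinator must also return probabilities and generalize from a sample, and our choice of norm supplies both properties.

**Regularity and linear learning.** Making a residual uncorrelated with a class of tests underlies the regularity lemma of Trevisan, Tulsiani & Vadhan (2009) and multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2024) and Dwork & Tankala (2025) use energy arguments across complexity levels for one target function. We need a relation among the fits of all targets: they must nearly commute with averaging. Linear and kernel methods can require exponentially many samples (Kamath, Montasser & Srebro, 2020). Theorem 1 shows that, for any fixed tolerance, almost affine dependence on the labels costs only a constant factor.

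## 3 Setting and Sharp Rates

Let $\mathcal X$ be a finite set of tasks with distribution $\mu$. No upper bound below depends on $|\mathcal X|$. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\mu$. The letter $C$ denotes universal constants.

A subject has a profile $y\in\{0,1\}^{\mathcal X}$ of correct decisions. An *agent* is a binary function of the profile, and a committee of $m$ agents produces $z(y)\in\{0,1\}^m$. The *specialist* for task $x$ reports $y(x)$. A *coordinator* is a map $g:\{0,1\}^m\to[0,1]^{\mathcal X}$ that approves the subject for task $x$ with probability $g(z)(x)$. Given a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d\ge1$, put

$$\operatorname{err}(g)=\max_{c\in\mathcal H}\|g(z(c))-c\|_1 .$$

We call $g$ *consistent* if, whenever $z\in z(\mathcal H)$, it returns a concept $c_z\in\mathcal H$ with $z(c_z)=z$.

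Let $P_0,P_1$ be the action laws of two groups, with mean vectors $p_0,p_1$ and local gaps $\delta_i=|p_{1,i}-p_{0,i}|$. These are arbitrary laws on $\{0,1\}^m$ and need not come from profiles in $\mathcal H$. The signed disparities of the tasks form the function

$$\Gamma_g=\mathbb E_{P_1}g-\mathbb E_{P_0}g\in[-1,1]^{\mathcal X}.$$

**Definition 1** (Worst-case gap across tasks). For $\varepsilon\in[0,1]$, let

$$\mathcal V_\varepsilon(g)=\sup\{\|\Gamma_g\|_1:\ \delta_i\le\varepsilon\text{ for all }i\}.$$

For one task, this is the gap of Anonymous (2026). In general it is their total-variation gap for the output consisting of a random task and its decision. It therefore bounds the disparity of every post-processing of that output.

**Theorem 1** (Every VC class has a robustly fair learner). *Let $m\ge2d$, and let the agents be specialists for independent tasks $x_1,\dots,x_m\sim\mu$. There is a coordinator $g$, constructed without knowledge of $\mu$ or the groups, with the following properties.*

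*(i) It is consistent, and the choices $c_z$ can be prescribed arbitrarily.*

*(ii) With probability at least $1-\exp(-m^{1/5}/2)$ over the committee, simultaneously for all $P_0,P_1$,*

$$\boxed{\ \|\Gamma_g\|_2\le\Big(\frac1m\sum_{i=1}^m\delta_i^2\Big)^{1/2}+\frac{C}{\log(m/d)}.\ }\tag{1}$$

*In particular, $\mathcal V_\varepsilon(g)\le\varepsilon+C/\log(m/d)$ for every $\varepsilon$.*

*(iii) If a profile $y$ satisfies $\min_{c\in\mathcal H}\|y-c\|_1=\eta\le1/2$, then, in expectation over the committee,*

$$\mathbb E\|g(z(y))-y\|_1\le2\eta(1-\eta)+\frac{C}{\log(m/d)}.$$

*Proof sketch.* Fit the votes by penalized least squares at $J\asymp\log(m/d)$ geometrically spaced penalties. A single fit can be far from affine. However, the deviations at different scales are almost orthogonal and have bounded total energy, so the average deviates by $O(1/J)$. Section 4 gives the construction and Appendix A completes the proof.

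The laws in (1) may be chosen after the committee is known, so one event protects all pairs of subpopulations. Consistency gives the usual accuracy. By the $\varepsilon$-net theorem (Blumer et al., 1989), applied to symmetric differences of concepts, with probability at least $1-\beta$,

$$\operatorname{err}(g)\le C\,\frac{d\log(m/d)+\log(1/\beta)}{m}.\tag{2}$$

The term $2\eta(1-\eta)$ is the nearest-neighbor risk of Cover & Hart (1967). Appendix B.3 shows that robust fairness forces it.

For the lower bounds, let $r=2^d-1$ and give $\{0,1\}^r$ the uniform distribution. Let $\mathcal H_d$ consist of the zero function and the coordinates $c_t(x)=x_t$. It has $2^d$ members, so its VC dimension is at most $d$.

**Theorem 2** (The logarithmic rate is optimal).

*(a) Let $d\ge10$ and $2d\le m\le2^{2^{d-2}}$. For $\mathcal H_d$, any $m$ agents and any coordinator satisfy*

$$\operatorname{err}(g)+\mathcal V_0(g)\ge\frac1{C\log(m/d)}.$$

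*(b) Fix $\gamma\in(0,1)$, let $d$ be sufficiently large, and let $2d\le m\le2^{d/4}$. For the affine functions on $\mathbb F_2^{d-1}$ under the uniform distribution, any $m$ specialists and any coordinator with $\operatorname{err}(g)\le(1-\gamma)/2$ satisfy*

$$\mathcal V_0(g)\ge\frac{\gamma}{C\log(m/(\gamma d))}.$$

*Proof sketch.* A fair coordinator that learns a class must also learn decision trees over it, with a small additive loss per level. Learning trees of depth $k$ takes about $2^kd$ bits, and the committee supplies $m$ (Appendix B).

Let $m^*(d,\rho)$ be the least $m$ such that every $(\mathcal X,\mu,\mathcal H)$ of VC dimension at most $d$ admits $m$ agents and a coordinator with $\operatorname{err}(g)\le\rho$ and $\mathcal V_0(g)\le\rho$.

**Corollary 1** (Optimal committee size). *For $d\ge10$ and $2^{-d}\le\rho\le1/C$,*

$$d\,e^{1/(C\rho)}\le m^*(d,\rho)\le d\,e^{C/\rho}.$$

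**Exact and approximate fairness.** At every fixed positive budget, the committee grows linearly with $d$. A zero budget behaves very differently.

**Proposition 1** (Exact fairness is doubly exponential). *For $\mathcal H_d$, any $m$ agents and any coordinator with $\mathcal V_0(g)=0$ satisfy*

$$\operatorname{err}(g)\ge\frac12-\sqrt{\frac{2\log(4m+2)}{2^d-1}}.$$

A *categorical coordinator* maps $\{0,1\}^m$ to distributions on a finite set. Its gap is the largest total-variation distance between the two groups' output laws under exact local parity. Every lottery that passes one randomly chosen agent through a channel has gap zero.

**Corollary 2** (Approximation by lotteries fails maximally). *For every $\rho>0$, some categorical coordinator $h$ has gap at most $\rho$ and satisfies*

$$\max_z\operatorname{TV}(h(z),q(z))\ge\tfrac12-\rho$$

*for every $q$ with gap zero. Conversely, every $h$ with gap at most $\rho$ is within $\frac12+\rho$ of a constant coordinator.*

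This separation requires many outputs. For a binary output, the rescaling in Equation (8) of Anonymous (2026) gives distance at most $\rho/(1+\rho)$ even without monotonicity, provided the lottery may negate an agent.

**Individual tasks.** That binary result also shows that a guarantee for every task and every pair of laws forces a near-lottery on each task. Exceptional tasks are thus unavoidable in general. They can be made much rarer than Markov's inequality applied to (1) would suggest.

**Theorem 3** (Fairness on almost every task). *Let $\lambda,\beta\in(0,1)$ and*

$$m\ge d\exp\!\Big(C\lambda^{-2}\log^2\frac2{\lambda\beta}\Big).$$

*For $m$ independent random specialists there is a consistent coordinator with the following property. With probability at least $1-\exp(-m^{1/5}/2)$, all $P_0,P_1$ satisfy*

$$\mu\{x:\ |\Gamma_g(x)|>\max_i\delta_i+\lambda\}\le\beta .$$

## 4 Constructing the Coordinator

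Write $\langle u,v\rangle_m=m^{-1}\sum_iu_iv_i$, with associated norm $\|\cdot\|_m$. A function on $\mathcal X$ enters these expressions through its values at $x_1,\dots,x_m$. Fix an integer $J\ge1$ and a real $K\ge2$, and put

$$\tau_j=K^{-j},\qquad\theta=\frac{JK}{JK+1}.$$

Theorem 1 uses $K=2$, and Theorem 3 uses more widely separated scales.

**A norm adapted to probabilities.** Clipping an unconstrained fit to $[0,1]$ could destroy approximate affinity. We therefore choose a penalty whose fits need almost no clipping. Let $\operatorname{clip}_{a,b}$ denote pointwise projection onto $[a,b]$. Define $B$ as the smallest closed convex subset of $\mathbb R^{\mathcal X}$ that contains $\mathcal H_0=\pm(\mathcal H\cup\{1\})$ and is invariant under all maps

$$f\mapsto\theta\operatorname{clip}_{a,b}f,\qquad-1\le a\le0\le b\le1 .$$

The cube $[-1,1]^{\mathcal X}$ has these properties, and so does $-B$. Hence $B$ is a compact symmetric subset of the cube. Let $N$ be the norm on $\operatorname{span}B$ with unit ball $B$. By homogeneity,

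$$N(\operatorname{clip}_{a,b}f)\le N(f)/\theta\le2N(f)\qquad(-\infty\le a\le0\le b\le\infty).\tag{3}$$

Although $B$ allows arbitrarily many nested clippings, it still generalizes.

**Lemma 1** (Transfer from agents to tasks). *There is a universal $C_0\ge1$ such that, if $m\ge C_0dK^{10J}$, then with probability at least $1-\exp(-m^{1/5}/2)$,*

$$\|f\|_2\le\|f\|_m+K^{-2J}N(f)\qquad\text{for all }f\in\operatorname{span}B.\tag{4}$$

**Averaging across scales.** For every $z\in[0,1]^m$ and $j\ge1$, choose

$$f_j(z)\in\arg\min_{f\in\operatorname{span}B}\Big\{\tfrac12\|z-f\|_m^2+\tau_jN(f)\Big\}.\tag{5}$$

Let $E_j(z)$ be the minimum value and $r_j(z)=z-f_j(z)\in\mathbb R^m$ the residual. Define

$$F(z)=\frac1J\sum_{j=1}^Jf_j(z),\qquad g(z)=\begin{cases}c_z,&z\in z(\mathcal H),\\ \operatorname{clip}_{0,1}F(z),&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 2** (Properties of the fits). *For all $z,z'\in[0,1]^m$ and $\varphi\in\operatorname{span}B$:*

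*(a) $|\langle r_j(z),\varphi\rangle_m|\le\tau_jN(\varphi)$ and $\langle r_j(z),f_j(z)\rangle_m=\tau_jN(f_j(z))$;*

*(b) $\sum_{j\le J}\tau_jN(f_j(z))\le1$;*

*(c) $\|F(z)-F(z')\|_m\le\|z-z'\|_m$;*

*(d) $\sum_{j\le J}\|f_j(z)-\operatorname{clip}_{0,1}f_j(z)\|_m^2\le2/(JK)$;*

*(e) $\|g(z)-F(z)\|_m\le5/(J\sqrt K)$ and $N(g(z))\le2K^J/J$.*

Appendix A proves both lemmas. The next estimate is the source of the fairness guarantee.

**Lemma 3** (The average is almost affine). *For every law $P$ on $\{0,1\}^m$ with mean $p$,*

$$\|\mathbb E_PF-F(p)\|_m\le\sqrt{12}/J.$$

*Proof.* Let $\Delta_j=\mathbb E_Pf_j-f_j(p)$. Since $\mathbb E_PZ=p$, on the committee we also have $\Delta_k=r_k(p)-\mathbb E_Pr_k$. Lemma 2(a) gives

$$|\langle\Delta_j,\Delta_k\rangle_m|\le2\tau_kN(\Delta_j),$$

and Lemma 2(b) gives $\sum_j\tau_jN(\Delta_j)\le2$. Use the first bound for $k\ge j$, together with $\sum_{k>j}\tau_k\le\tau_j$:

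$$\Big\|\sum_j\Delta_j\Big\|_m^2\le\sum_j2N(\Delta_j)\Big(\tau_j+2\sum_{k>j}\tau_k\Big)\le6\sum_j\tau_jN(\Delta_j)\le12.\qquad\square$$

## 5 Discussion and Limitations

Local rate audits can protect a system that combines its agents' evidence to decide unaudited tasks. For a fixed gap, the committee needs only a constant factor more agents than unconstrained learning. That factor is exponential in the inverse gap in the worst case, so small budgets call for additional structure.

The upper bounds assume that specialists are sampled from the task distribution. They control the average task or almost every task, and the exceptional tasks may depend on the population. The coordinator is not claimed to be monotone or efficiently computable. We do not know whether the parameter dependence in Theorem 3 is optimal.

## A Proof of the Upper Bound

### A.1 Proof of Lemma 1

For a bounded class $A$, let

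$$\mathcal R(A)=\mathbb E\sup_{f\in A}\frac1m\sum_i\sigma_if(x_i),$$

where the $\sigma_i$ are independent uniform signs and the expectation includes the committee. We use three standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26; Vershynin, 2018, Section 8.3).

- *Symmetrization:* $\mathbb E\sup_{f\in A}(\langle f,1\rangle-\langle f,1\rangle_m)\le2\mathcal R(A)$.
- *Contraction:* $\mathcal R(\phi\circ A)\le L\,\mathcal R(A)$ for every $L$-Lipschitz function $\phi$.
- *VC bound:* $\mathcal R(\mathcal H_0)\le C\sqrt{d/m}$.

The constants in $[-1,1]$ have complexity at most $m^{-1/2}$. By contraction and the identities

$$\max(f,a)=a+(f-a)_+,\qquad\min(f,b)=b-(b-f)_+,$$

each of these operations, with its parameter ranging over $[-1,1]$, adds at most $2m^{-1/2}$ to the complexity. Thus the class $B'=\{\operatorname{clip}_{a,b}f:f\in B,\ -1\le a\le0\le b\le1\}$ satisfies $\mathcal R(B')\le\mathcal R(B)+4m^{-1/2}$.

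The closed convex hull of $\mathcal H_0\cup\theta B'$ lies in $B$, so the defining maps send it into $\theta B'$. It is therefore invariant, and by minimality it equals $B$. Both $\mathcal H_0$ and $B'$ are symmetric, so their Rademacher suprema are nonnegative. Bounding the maximum of these suprema by their sum gives

$$\mathcal R(B)\le\mathcal R(\mathcal H_0)+\theta\big(\mathcal R(B)+4m^{-1/2}\big).$$

Since $1/(1-\theta)=JK+1\le2K^J$, a sufficiently large $C_0$ yields

$$\mathcal R(B)\le CK^J\sqrt{d/m}\le K^{-4J}/8.\tag{7}$$

Let $\zeta=\sup_{f\in B}(\|f\|_2^2-\|f\|_m^2)$. Symmetrization and contraction give $\mathbb E\zeta\le4\mathcal R(B)\le K^{-4J}/2$. Changing one $x_i$ changes $\zeta$ by at most $1/m$. McDiarmid's inequality and $K^{8J}\le m^{4/5}$ give

$$\Pr(\zeta>K^{-4J})\le\exp(-mK^{-8J}/2)\le\exp(-m^{1/5}/2).$$

Outside this event, homogeneity gives $\|f\|_2^2\le\|f\|_m^2+K^{-4J}N(f)^2$, which implies (4). $\square$

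### A.2 Proof of Lemma 2

We suppress the argument $z$ where possible.

(a) In (5), compare $f_j$ with $f_j+t\varphi$ and with $(1+t)f_j$, and let $t\to0$ from both sides.

(b) Using $f_j$ as a candidate at scale $j+1$ gives

$$E_j-E_{j+1}\ge(\tau_j-\tau_{j+1})N(f_j)\ge\tfrac12\tau_jN(f_j).$$

Sum over $j$ and use $E_{J+1}\ge0$ and $E_1\le\|z\|_m^2/2\le1/2$.

(c) Part (a) implies $\langle r_j(z)-r_j(z'),f_j(z)-f_j(z')\rangle_m\ge0$. Hence

$$\|f_j(z)-f_j(z')\|_m^2\le\langle z-z',f_j(z)-f_j(z')\rangle_m.$$

Apply Cauchy–Schwarz and average over $j$.

(d) Put $\bar f_j=\operatorname{clip}_{0,1}f_j$. Since $z\in[0,1]^m$,

$$\|z-f_j\|_m^2\ge\|z-\bar f_j\|_m^2+\|f_j-\bar f_j\|_m^2.$$

Optimality of $f_j$ and (3) then give $\frac12\|f_j-\bar f_j\|_m^2\le(\theta^{-1}-1)\tau_jN(f_j)$. Sum over $j$ and use (b).

(e) If $z\in z(\mathcal H)$, the candidate $c_z$ shows that $E_j\le\tau_j$. Hence

$$\|F-c_z\|_m\le\frac1J\sum_j\sqrt{2\tau_j}\le\frac{\sqrt2}{J(\sqrt K-1)}\le\frac5{J\sqrt K}.$$

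Otherwise $g(z)$ is pointwise the nearest $[0,1]$-valued function to $F$. By (d) and Cauchy–Schwarz,

$$\|F-g\|_m\le\Big\|F-\frac1J\sum_j\bar f_j\Big\|_m\le\frac{\sqrt2}{J\sqrt K}.\tag{8}$$

The second inequality in (8) holds for every $z$. Finally, (b) gives $N(F)\le K^J/J$. The bound on $N(g)$ follows from (3) and $N(c_z)\le1$. $\square$

### A.3 Proof of Theorem 1

Take $K=2$ and $J=\lfloor\frac1{10}\log_2(m/(C_0d))\rfloor$. If $J<1$, then $m/d$ is bounded, and any consistent coordinator satisfies the theorem for large $C$. Otherwise $1/J\le C/\log(m/d)$, and we use (6). Part (i) holds by definition.

**Fairness.** Lemma 3, applied to both laws, and Lemma 2(c,e) give

$$\|\Gamma_g\|_m\le\|F(p_1)-F(p_0)\|_m+\frac{2\sqrt{12}}J+\frac{10}{\sqrt2J}\le\|p_1-p_0\|_m+\frac{15}J.$$

Also $N(\Gamma_g)\le4\cdot2^J/J$. On the event of Lemma 1, which does not depend on the laws,

$$\|\Gamma_g\|_2\le\|p_1-p_0\|_m+17/J.$$

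This proves (ii).

**Arbitrary profiles.** Fix $y$ and put $z=z(y)$. Define the affine functionals

$$L(f)=\langle y,1\rangle+\langle1-2y,f\rangle,\qquad L_m(f)=\langle z,1\rangle_m+\langle1-2z,f\rangle_m.$$

For $[0,1]$-valued $f$, we have $L(f)=\|f-y\|_1$. Let $c$ be a nearest concept to $y$, and put $q=\eta+(1-2\eta)c$. Then $q\in B$ and $\|y-q\|_2^2=\eta(1-\eta)$.

Because $z$ is binary, $L_m(f_j)=\langle2z-1,r_j\rangle_m$. Lemma 2(a) and the candidate $q$ in (5) give

$$L_m(f_j)=2\|r_j\|_m^2+2\tau_jN(f_j)-\langle1,r_j\rangle_m\le4E_j+\tau_j\le2\|z-q\|_m^2+5\tau_j.$$

Average over $j$ and apply Lemma 2(e) to obtain $L_m(g(z))\le2\|z-q\|_m^2+9/J$. The right side has expectation $2\eta(1-\eta)+9/J$.

The class $(1-2y)B$ has the same Rademacher complexity as $B$. Symmetrization, Lemma 2(e), and (7) therefore give

$$\mathbb E\big[L(g(z))-L_m(g(z))\big]\le\frac{2^{J+1}}J\cdot2\mathcal R(B)\le\frac1J.$$

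This proves (iii). $\square$

## B Matching Lower Bounds

Write $\rho=\mathcal V_0(g)$ and $\alpha=\operatorname{err}(g)$. Definition 1, applied to uniform laws on two lists of binary vectors, gives

$$\sum_{l=1}^ku_l=\sum_{l=1}^kv_l\quad\Longrightarrow\quad\Big\|\sum_lg(u_l)-\sum_lg(v_l)\Big\|_1\le k\rho.\tag{9}$$

### B.1 Arbitrary agents: Theorem 2(a)

Negating an agent, with the corresponding change in $g$, preserves $\alpha$ and $\rho$. We may thus assume that the zero concept produces the zero vector. Then $\|g(0)\|_1\le\alpha$.

**Localization.** Let $c\in\mathcal H_d$, $\chi=z(c)$, and $u,w\in\{0,1\}^m$. We claim that

$$\begin{aligned}u=w\text{ on }\{\chi=1\}&\ \Longrightarrow\ \|c\,(g(u)-g(w))\|_1\le3\alpha+5\rho,\\ u=w\text{ on }\{\chi=0\}&\ \Longrightarrow\ \|(1-c)(g(u)-g(w))\|_1\le3\alpha+5\rho.\end{aligned}\tag{10}$$

Put $v=(w-u)_+$ and $v'=(u-w)_+$. These binary vectors have disjoint supports, and $u+v=w+v'$. By (9), pointwise,

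$$|g(u)-g(w)|\le g(v)+g(v')+e_1,\qquad\|e_1\|_1\le2\rho.$$

In the first case, $s=\chi+v+v'$ is binary. The identity $\chi+v+v'=s+0+0$ and $g(s)\le1$ give

$$g(v)+g(v')\le1-g(\chi)+2g(0)+e_2,\qquad\|e_2\|_1\le3\rho.$$

Multiply by $c$ and use $\|c(1-g(\chi))\|_1\le\alpha$.

In the second case, $s=\chi-v-v'$ is binary. The identity $s+v+v'=\chi+0+0$ and $g(s)\ge0$ give

$$g(v)+g(v')\le g(\chi)+2g(0)+e_3,\qquad\|e_3\|_1\le3\rho.$$

Multiply by $1-c$ and use $\|(1-c)g(\chi)\|_1\le\alpha$. This proves (10).

**The coordinator must learn trees.** We define random pairs $(T_k,Z_k)$, each consisting of a Boolean function and an action vector. Let $T_0=c_t$ and $Z_0=z(c_t)$, where $t$ is uniform among the last $n=2^{d-1}$ coordinates. For $1\le k<2^{d-1}$, take independent copies $(T,Z)$ and $(T',Z')$ of the preceding pair and set

$$T_k=c_kT+(1-c_k)T',\qquad Z_k=z(c_k)Z+(1-z(c_k))Z',$$

with coordinatewise products. By (10),

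$$\|g(Z_k)-T_k\|_1\le\|c_k(g(Z)-T)\|_1+\|(1-c_k)(g(Z')-T')\|_1+6\alpha+10\rho.$$

The two copies have the same law, so the expectations of the first two terms sum to $\mathbb E\|g(Z_{k-1})-T_{k-1}\|_1$. Consequently,

$$\mathbb E\|g(Z_k)-T_k\|_1\le\alpha+k(6\alpha+10\rho)\le10k(\alpha+\rho).\tag{11}$$

**Counting.** Take $k=\lceil\log_2(8m/d)\rceil$, which is below $2^{d-1}$ in the stated range. The first $k$ coordinates divide $\mathcal X$ into $M=2^k$ equal cells. On these cells, $T_k$ equals independently and uniformly chosen coordinates among the last $n$.

Fix $f:\mathcal X\to[0,1]$. Within a cell, error below $1/4$ against $c_t$ means that $2f-1$ and $2c_t-1$ have correlation above $1/2$. By Bessel's inequality, at most four of the $n$ coordinates have this property. If $\|f-T_k\|_1<1/8$, at least half of the cells have error below $1/4$. Hence

$$\Pr(\|f-T_k\|_1<1/8)\le2^M(4/n)^{M/2}=2^{-M(d-5)/2}\le2^{-Md/4}\le2^{-2m}.$$

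The coordinator takes at most $2^m$ values. With probability at least $1/2$, all of them are at distance at least $1/8$ from $T_k$. Thus (11) gives $10k(\alpha+\rho)\ge1/16$, and $k\le C\log(m/d)$ completes the proof. $\square$

### B.2 Any constant advantage: Theorem 2(b)

Let $n=d-1$. For $T:\mathbb F_2^n\to\{\pm1\}$, put

$$G[T]=g\big(z(\tfrac{1+T}2)\big)-g\big(z(\tfrac{1-T}2)\big).$$

Then $|G[T]|\le1$ and $G[-T]=-G[T]$. The agents are specialists, so $G$ takes at most $2^m$ values. Every signed character $T$ satisfies $\langle G[T],T\rangle\ge1-2\alpha\ge\gamma$.

Let $T_0$ be a uniform signed character. For independent copies $T,T'$ of $T_{k-1}$ and $\chi(x)=(-1)^{x_k}$, define

$$T_k=\tfrac12(T+T'+\chi T-\chi T').$$

This equals $T$ where $\chi=1$ and $T'$ elsewhere. By induction, its law is invariant under multiplication by any signed character. Put $a_k=\mathbb E\langle G[T_k],T_k\rangle$.

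The lists $(T,T',\chi T,-\chi T')$ and $(T_k,T_k,T_k,-T_k)$ have equal sums. Applying (9) to their action vectors, and to those of their negatives, gives

$$\big\|2G[T_k]-(G[T]+G[\chi T])-(G[T']-G[\chi T'])\big\|_1\le8\rho.$$

Pair the function inside the norm with $T_k/2$ and take expectations. Terms involving both copies vanish, by independence and $\mathbb ET=0$. Therefore

$$a_k\ge\tfrac14\mathbb E\big[\langle G[T]+G[\chi T],T+\chi T\rangle+\langle G[T]-G[\chi T],T-\chi T\rangle\big]-4\rho=a_{k-1}-4\rho.$$

It follows that $a_k\ge\gamma-4k\rho$.

Take $k=\lceil\log_2(64m/(\gamma d))\rceil$ and $M=2^k$. For large $d$, we have $k\le n/2$. On the $M$ cells defined by the first $k$ coordinates, $T_k$ restricts to independent uniform signed characters of the remaining coordinates.

Fix $f$ with $|f|\le1$. By Parseval's identity, its correlation with $T_k$ on a given cell exceeds $\gamma/4$ with probability at most $16\gamma^{-2}2^{-n/2}\le2^{-n/4}$. If $\langle f,T_k\rangle>\gamma/2$, this occurs on at least $\gamma M/4$ cells. For large $d$, the probability of that event is at most

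$$2^M2^{-\gamma Mn/16}\le2^{-\gamma Md/32}\le2^{-2m}.$$

A union bound over the values of $G$ gives $a_k\le\gamma/2+2^{-m}\le3\gamma/4$. Hence $\rho\ge\gamma/(16k)$, which proves the claim. $\square$

### B.3 Consequences

**Necessity of the noise term.** Suppose that $c,1-c\in\mathcal H$ and the agents are specialists for a set $S$ of tasks. Obtain $y$ by flipping each value of $c$ independently with probability $\eta$, and let $q=\mathbb Ey$. The law of $z(y)$ has the same mean as the mixture of $z(c)$ and $z(1-c)$ with weights $1-\eta$ and $\eta$. Hence $\|\mathbb Eg(z(y))-q\|_1\le\rho+\alpha$.

For $x\notin S$, the value $y(x)$ is independent of the votes. The expected error at $x$ is therefore $q(x)+(1-2q(x))\,\mathbb Eg(z(y))(x)$. Integrating gives

$$\mathbb E\|g(z(y))-y\|_1\ge2\eta(1-\eta)(1-\mu(S))-\rho-\alpha.$$

On a large uniform task set, $\mu(S)$ is negligible and $\|y-c\|_1$ concentrates at $\eta$. The leading term in Theorem 1(iii) thus cannot be reduced.

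**Proof of Corollary 1.** Here $\rho$ denotes the budget. Theorem 1(ii) and (2) hold together with positive probability, which gives the upper bound.

For the lower bound, take $m$ agents that meet the budget on $\mathcal H_d$. If $m>2^{2^{d-2}}$, then $\log(m/d)\ge2^{d-3}\ge1/(8\rho)$. Otherwise, add ignored agents to reach $m'=\max(m,2d)$. Theorem 2(a) gives $\log(m'/d)\ge1/(2C\rho)$. For small $\rho$ this exceeds $\log2$, so $m'=m$. $\square$

## C Exact Fairness and Distance from Lotteries

We use the following part of Theorem 1 of Anonymous (2026): a function $\{0,1\}^m\to[0,1]$ whose expectation depends only on the marginal rates is affine.

Let $\Phi=\{1\}\cup\{z_i,1-z_i:i\le m\}$. A nonnegative affine function on the cube equals its minimum plus nonnegative multiples of the $z_i$ or $1-z_i$. It is therefore a nonnegative combination of members of $\Phi$.

Fix any $m$ agents for $\mathcal H_d$, let $t$ be uniform in $\{1,\dots,r\}$, and put

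$$\kappa(x)=\max_{\phi\in\Phi}\big|\mathbb E_t\,\phi(z(c_t))(x_t-\tfrac12)\big|.$$

For uniform $x$, each of these sums is subgaussian with variance proxy $1/(4r)$, by Hoeffding's lemma. Including both signs, there are $4m+2$ of them. Hence

$$\mathbb E_x\kappa(x)\le\kappa_0:=\sqrt{\frac{\log(4m+2)}{2r}}.$$

**Lemma 4.** *Let a categorical coordinator $q$ with outputs $(x,b)\in\mathcal X\times\{0,1\}$ have gap zero. On input $z(c_t)$ with $t$ uniform, for every $a\ge0$,*

$$\Pr(\kappa(x)\le a\text{ and }b=x_t)\le\tfrac12+2a.$$

*Proof.* Each output probability is affine and nonnegative, so $q(x,b\mid z)=\sum_\phi w_{x,b,\phi}\,\phi(z)$ with $w\ge0$. Summing over outputs gives $\sum w_{x,b,\phi}\,\phi(z)=1$ for every $z$. Averaging this identity over the cube gives $\sum w_{x,b,\phi}\le2$. Moreover,

$$\mathbb E_t\big[\phi(z(c_t))\mathbf 1\{x_t=b\}\big]\le\tfrac12\mathbb E_t\phi(z(c_t))+\kappa(x).$$

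Multiply by $w_{x,b,\phi}$ and sum over the terms with $\kappa(x)\le a$. $\square$

**Proof of Proposition 1.** The distribution $\mu$ has full support, so $\mathcal V_0(g)=0$ implies that every task has gap zero. For each $x$, apply Lemma 4 with $a=\kappa(x)$ to the coordinator that outputs $x$ and the decision of $g$ at $x$. Averaging over $x$ bounds the mean accuracy by $\frac12+2\kappa_0$. $\square$

**Proof of Corollary 2.** Fix $\rho>0$. By Theorem 1 and (2), $\mathcal H_d$ admits $m=O_\rho(d)$ agents and a coordinator $g$ with error and gap at most $\rho/2$. Let $h$ output a uniform task and the decision of $g$ on it. Its gap is $\mathcal V_0(g)$.

Consider the event that $\kappa(x)\le\sqrt{\kappa_0}$ and $b=x_t$. By Markov's inequality, it has probability at least $1-\sqrt{\kappa_0}-\rho/2$ under $h$. By Lemma 4, it has probability at most $\frac12+2\sqrt{\kappa_0}$ under any $q$ with gap zero. For some $t$, the two output laws on input $z(c_t)$ are therefore at distance at least

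$$\tfrac12-\rho/2-3\sqrt{\kappa_0}.$$

Since $\kappa_0\to0$ as $d\to\infty$, this proves the first assertion.

For the converse, $h(z)$ is within $1/2$ of $\frac12(h(z)+h(\mathbf 1-z))$. The uniform laws on $\{z,\mathbf 1-z\}$ and $\{\mathbf 0,\mathbf 1\}$ have equal means, so this mixture is within $\rho$ of the fixed law $\frac12(h(\mathbf 0)+h(\mathbf 1))$. $\square$

## D Fairness on Almost Every Task

When the scales are widely separated, the disparity at each scale has almost no excess correlation with functions of the earlier disparities. We can then follow the exponential-moment proof of Azuma's inequality.

**Parameters.** Use (6) with

$$J=\Big\lceil\frac{96}{\lambda^2}\log\frac{56^2}{\lambda^2\beta}\Big\rceil,\qquad\Lambda=\frac{\lambda^2J}{96},\qquad K=J^4e^{4\Lambda}.$$

Then $J\log K\le C\lambda^{-2}\log^2(2/(\lambda\beta))$, so Lemma 1 applies under the hypothesis of Theorem 3. We work on its event.

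Fix $P_0,P_1$ and let $\varepsilon=\max_i\delta_i$. Put $\bar f_j=\operatorname{clip}_{0,1}f_j$ and $s=\lambda/24$, and define

$$D_j=\mathbb E_{P_1}\bar f_j-\mathbb E_{P_0}\bar f_j,\qquad U_k=s\sum_{j\le k}(D_j-\varepsilon)-2\Lambda.$$

Note that $|D_j|\le1$. By Lemma 2(a,d), every $[0,1]$-valued $\varphi\in\operatorname{span}B$ satisfies

$$\langle\varphi,D_k-\varepsilon\rangle_m\le\langle\varphi,D_k-(p_1-p_0)\rangle_m\le2\tau_kN(\varphi)+3/\sqrt K.\tag{12}$$

**A potential with bounded slope.** Let $\Psi(u)=\log(1+e^u)$, and let $\psi=\Psi'$ be the logistic function. We have $0\le\Psi''\le\Psi'\le\Psi$, and hence $\Psi(u+v)\le e^{|v|}\Psi(u)$. Taylor's theorem gives, for $|v|\le2s$,

$$\Psi(u+v)\le(1+6s^2)\Psi(u)+\psi(u)v.\tag{13}$$

The logistic function satisfies

$$\psi(u)=\int\psi''(t)(u-t)_+\,dt,\qquad\int|\psi''(t)|\,dt=\tfrac12,\qquad\int|t\psi''(t)|\,dt=1.$$

By (3), $N((U-t)_+)\le2(N(U)+|t|)$ for $U\in\operatorname{span}B$. Integrating gives $N(\psi(U))\le N(U)+2$.

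Lemma 2(b) and (3) give $\sum_{j<k}N(D_j)\le4K^{k-1}$. Consequently,

$$N(\psi(U_{k-1}))\le s(4K^{k-1}+J)+2\Lambda+2\le3JK^{k-1}.$$

Apply (13) with $v=s(D_k-\varepsilon)$, followed by (12) with $\varphi=\psi(U_{k-1})$:

$$\langle\Psi(U_k),1\rangle_m\le(1+6s^2)\langle\Psi(U_{k-1}),1\rangle_m+J/\sqrt K.$$

Since $\Psi(U_0)\le e^{-2\Lambda}$ and $6s^2J=\Lambda$, iteration yields

$$\langle\Psi(U_J),1\rangle_m\le e^\Lambda\big(e^{-2\Lambda}+J^2/\sqrt K\big)=2e^{-\Lambda}.$$

Let $\bar D=J^{-1}\sum_jD_j$ and $a=\varepsilon+\lambda/2$. Wherever $\bar D\ge a$, we have $U_J\ge0$ and $\Psi(U_J)\ge\log2$. This occurs on at most a $3e^{-\Lambda}$ fraction of the committee. Exchanging the groups gives the same bound for $\bar D\le-a$.

**Transfer to all tasks.** Let $\omega(u)=u-\operatorname{clip}_{-a,a}u$. This function is 1-Lipschitz, vanishes on $[-a,a]$, and satisfies $|\omega(u)|\le|u|$. The preceding bounds give $\|\omega(\bar D)\|_m\le\sqrt6\,e^{-\Lambda/2}$.

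Lemma 2(e) and the second inequality in (8) give $\|\Gamma_g-\bar D\|_m\le13/\sqrt K$. Also $N(\omega(\Gamma_g))\le3N(\Gamma_g)\le12K^J$. By (4),

$$\|\omega(\Gamma_g)\|_2\le\sqrt6\,e^{-\Lambda/2}+13/\sqrt K+12K^{-J}\le28e^{-\Lambda/2}.$$

Finally, $|\Gamma_g|>\varepsilon+\lambda$ implies $|\omega(\Gamma_g)|>\lambda/2$. Markov's inequality gives

$$\mu\{|\Gamma_g|>\varepsilon+\lambda\}\le(56/\lambda)^2e^{-\Lambda}\le\beta.$$

This proves Theorem 3. $\square$
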